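# Learning Near-Optimal Sensing Matrices for Stable $l_q$ $(0<q\le1)$ Synthesis with Arbitrary Frames

Claude

*Autonomous unpublished manuscript*

**Abstract:** Null space properties decide whether a given sensing matrix permits recovery by $l_q$-synthesis. They do not tell how few rows such a matrix can have, or how to find one. We treat both questions for every frame of $n$ vectors in $\mathbb R^d$, every class of signals and every $0<q\le1$. The benchmark is the smallest matrix having a strong null space property with a prescribed constant $c$. A convex program gives its number of rows, up to a factor $O(c^{-2}\log n)$ and a halving of $c$. Our main result is an online algorithm that competes with the benchmark by learning from decoding failures. If an unknown matrix with $m$ rows has the property at each of $N$ signals, the algorithm uses $O(c^{-2}m\log n+\log N)$ rows and, with high probability, fails on at most $d\log(4d)$ of them. A regret bound holds without this hypothesis. The algorithm takes polynomial time apart from decoding and evaluating the penalty, which are convex problems when $q=1$. For $q=1$ the failure bound is optimal up to logarithms in the worst case, and the algorithm extends to analysis penalties. For $q=1$ and translation invariant penalties with $L$ filters, it can use Fourier samples alone, at a further cost of $L$ times logarithmic factors, provided the benchmark is stable at all translates of the signals.

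**Key words:** *compressed sensing, frame sparse, $l_q$-synthesis, null space property, sensing matrix design, online learning*

**Mathematics Subject Classification:** *94A12, 90C25, 68Q32*

## 1 Introduction

Compressed sensing reconstructs a structured signal $x_0\in\mathbb R^d$ from $m\ll d$ measurements $y=Ax_0+e$, where $\|e\|_2\le\sigma$. For signals that are $k$-sparse in an orthonormal basis, the choice of $A$ is well understood. A Gaussian matrix with $O(k\log(ed/k))$ rows allows stable recovery by $l_1$-minimization, and this order is optimal [10].

Many signals are instead combinations of a few columns, or atoms, of a frame $D=[\varphi_1,\dots,\varphi_n]\in\mathbb R^{d\times n}$. The $l_q$-synthesis method computes

$$\hat z\in\arg\min\|z\|_q^q\quad\text{subject to}\quad\|ADz-y\|_2\le\sigma,\qquad \hat x=D\hat z. \tag{1.1}$$

In other words, $\hat x$ minimizes the penalty $\rho(x)=\min\{\|z\|_q^q:Dz=x\}$ among the signals consistent with $y$.

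Chen, Wang and Wang [7] showed that a null space property of the dictionary characterizes exact recovery when $q=1$. Wu and Zhong [23] extended this characterization to $0<q\le1$, and pointed to the design of $A$ as its intended use. These conditions test a matrix that is already given. How to design $A$ for a given frame, and how many rows it needs, are two of the four central questions in the survey [6].

The known answers cover particular frames or particular matrices. Isotropic random matrices work if $D$ has the restricted isometry property [18], or a null space property, with constants depending on $D$ [5]. For $q=1$, März, Boyer, Kahn and Weiss [16] expressed the number of isotropic Gaussian measurements needed for one signal as a conic mean width. The restricted isometry property adapted to $D$ does not guarantee recovery by synthesis [6, Theorem 3.10]. There is also a large literature that adapts $A$ to a dictionary [8, 9], or learns a matrix or a Fourier mask from examples [11, 24]. To our knowledge, none of these methods has been proved to come close to the best matrix for an arbitrary frame.

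In this paper we give a method that does. Call $A$ *$c$-stable at $x$* if

$$\rho(x+h)-\rho(x)\ge c\,\rho(h)\qquad\text{for all }h\in\ker A. \tag{1.2}$$

On sparse signals, this is the strong null space property of [7, 23] with the error measured by $\rho$. Our results are the following.

1. For every frame, signal class and $q$, the least number of rows of a stable matrix is given by a convex program over covariance matrices, up to a factor $O(c^{-2}\log n)$ and a halving of $c$ (Theorem 3.1).
2. A suitable covariance can be learned without solving this program, which has infinitely many constraints. The learner competes with every $c$-stable matrix having $m$ rows, uses $O(c^{-2}m\log n+\log N)$ rows over $N$ signals, and has an additive regret of $O(d\log d)$ failures (Theorem 3.3). For $q=1$ and a finite set of signals, this yields a polynomial-time algorithm that recovers the set exactly with $O(c^{-2}\log n)$ times as many rows as the smallest $c$-stable matrix (Corollary 3.4).
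3. For $q=1$, the learner also handles analysis penalties. If the penalty is translation invariant with $L$ filters, it can learn a Fourier mask that competes with all linear measurements stable at the translates of the signals. The extra cost is $L$ times logarithmic factors.

Adaptation can matter greatly. For a union of two orthonormal bases, an adapted matrix may need only $O(\log d)$ rows while matrices with independent symmetric entries need order $d$ (Theorem 3.8).

The tools are classical. John's theorem and random projections are combined in a similar way in the comparison of approximate rank with factorization norms [15]. Lemma 2.5 follows Oliveira's use of Maurey's sampling argument [17], and is related to the estimate for synthesis in [21, Theorem 7.1]. The update rule is matrix Winnow [20, 22]. Sampling by local coherence, used in Lemma 2.6, comes from [13]; see also [1]. The new observation is that a decoding failure is a direction in which a covariance attached to the unknown best matrix greatly exceeds the current one. The decoder thus supplies the updates, and no null space property ever has to be certified, a task that is hard in general [19].

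Section 2 contains the definitions and three lemmas. Section 3 contains the theorems and their proofs, and Section 4 discusses their scope.

## 2 Preliminaries

Throughout, $D$ has rank $d$, the letter $C$ denotes absolute constants, logarithms are natural, and

$$\theta=1-q/2\in[1/2,1).$$

The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. The set $D\Sigma_k$ consists of the combinations of at most $k$ atoms. For a positive semidefinite matrix $M$, we put $\|u\|_M=(u^TMu)^{1/2}$. We use the standard fact that $\|z\|_q^q$, under $m$ consistent linear equations, has a minimizer with at most $m$ nonzero entries. It follows from concavity on each orthant.

To cover analysis as well, we allow signals $x\in\mathbb R^p$ and a matrix $\Psi\in\mathbb R^{d\times p}$, and set

$$\rho(x)=\min\{\|z\|_q^q:Dz=\Psi x\}.$$

**We always assume that $\Psi$ is invertible or that $q=1$.** Synthesis is the case $\Psi=I$, and $l_1$-analysis is the case $D=I$, $q=1$. The decoder minimizes $\rho(x)$ subject to $\|Ax-y\|_2\le\sigma$. The function $\rho$ is even and subadditive. It vanishes exactly on $\ker\Psi$, so errors are measured modulo that subspace.

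**Definition 2.1.** For $0<c\le1$, the *defect* of $A$ at $x$ is

$$\delta_c(A,x)=\sup_{h\in\ker A}\big[c\rho(h)-\rho(x+h)+\rho(x)\big]\in[0,2\rho(x)].$$

The matrix $A$ is *$c$-stable* on a set $\mathcal X$ if its defect vanishes on $\mathcal X$. We write $m_c(\mathcal X)$ for the least number of rows of such a matrix.

In the noiseless case, every minimizer satisfies $\rho(\hat x-x)\le\delta_c(A,x)/c$.

**Remark 2.2.** Let $\Psi=I$. Then $c$-stability on $D\Sigma_k$ is equivalent to

$$\|v_{T^c}\|_q^q-\rho(Dv_T)\ge c\rho(Dv)\qquad(v\in\ker AD,\ |T|\le k). \tag{2.1}$$

For one direction, take $x=-Dv_T$ and $h=Dv$ in (1.2). For the other, let $x=Dz_0$ with $z_0$ supported on $T$, let $z$ be an optimal representation of $x+h$, and put $v=z-z_0$. Then

$$\rho(x)\le\|z_T\|_q^q+\rho(Dv_T)\le\|z\|_q^q-c\rho(h).$$

Condition (2.1) is the $D$-SNSP$_q$ of [23], with $\rho(Dv)$ in place of $\|Dv\|_2^q$. For $D=I$ it is the usual stable null space property, with constant $(1-c)/(1+c)$.

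**Definition 2.3.** Let

$$\mathcal M=\{M\succeq0:\ \varphi_i^TM\varphi_i\le1\text{ for all }i\}.$$

This set is compact and convex. For $M\in\mathcal M$ and $s\ge1$, a real or complex matrix $B$ is an *$s$-sketch of $M$* if

$$\|\Psi h\|_M^q\le2\|Bh\|_2^q+s^{-\theta}\rho(h)\qquad\text{for all }h\in\mathbb R^p. \tag{2.2}$$

The first lemma attaches an element of $\mathcal M$ to every sensing matrix.

**Lemma 2.4.** *For every $A\in\mathbb R^{m\times p}$ there is $M_A\in\mathcal M$ such that, for all $x$, $h$ and $0<c\le1$,*

$$\min\{\rho(e):Ae=Ah\}\le m^\theta\|\Psi h\|_{M_A}^q, \tag{2.3}$$

$$c\rho(h)\le\rho(x+h)-\rho(x)+\delta_c(A,x)+2m^\theta\|\Psi h\|_{M_A}^q. \tag{2.4}$$

*Proof.* Consider the symmetric polytope

$$W=\{\Psi^Ty:\|D^Ty\|_\infty\le1\}\cap\operatorname{range}(A^T).$$

Linear programming duality gives

$$\min\{\|z\|_1:Dz=\Psi e,\ Ae=Ah\}=\max_{w\in W}\langle w,h\rangle. \tag{2.5}$$

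The dimension of $W$ is at most $m$. John's theorem on the contact points of the smallest ellipsoid containing $W$ [2] provides points $w_j\in W$ and probability weights $\nu_j$ such that

$$\langle w,h\rangle^2\le m\sum_j\nu_j\langle w_j,h\rangle^2\qquad(w\in W,\ h\in\mathbb R^p).$$

Write $w_j=\Psi^Ty_j$ with $\|D^Ty_j\|_\infty\le1$, and put $M_A=\sum_j\nu_jy_jy_j^T$. Then $M_A\in\mathcal M$, and the value of (2.5) is at most $\sqrt m\,\|\Psi h\|_{M_A}$. This proves (2.3) for $q=1$.

If $\Psi$ is invertible, the constraints on $z$ in (2.5) reduce to the $m$ equations $A\Psi^{-1}Dz=Ah$. Some minimizer then has at most $m$ nonzero entries. It satisfies $\|z\|_q^q\le m^{1-q}\|z\|_1^q$, which gives (2.3).

Finally, let $e$ attain the minimum in (2.3). Since $h-e\in\ker A$,

$$c\rho(h-e)\le\rho(x+h-e)-\rho(x)+\delta_c(A,x).$$

Subadditivity removes $e$ at a cost of $(1+c)\rho(e)$, and (2.4) follows. □

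The next two lemmas go back from $\mathcal M$ to sensing matrices.

**Lemma 2.5.** *Let $M\in\mathcal M$, $s\ge1$, $0<\xi<1$ and*

$$r\ge C\big(s\log(2+n/s)+\log(2/\xi)\big).$$

*Let $G\in\mathbb R^{r\times d}$ have independent $N(0,1/r)$ entries. With probability at least $1-\xi$, the matrix $B=GM^{1/2}\Psi$ is an $s$-sketch of $M$, and $\|GM^{1/2}\varphi_i\|_2^2\le3/2$ for all $i$.*

*Proof.* Put $U=M^{1/2}D$ and $t=\lceil3s\rceil$. The columns of $U$ have norm at most one. On a fixed subspace of dimension at most $2t$, the matrix $G$ preserves squared norms up to factors $1/2$ and $3/2$ with probability at least $1-2e^{-r/C}$, provided $r\ge Ct$ [10, Chapter 9]. By a union bound over supports, with probability at least $1-\xi$,

$$\tfrac12\|Uv\|_2^2\le\|GUv\|_2^2\le\tfrac32\|Uv\|_2^2\quad\text{for all }2t\text{-sparse }v.$$

Fix such a $G$. Let $Dz=\Psi h$ with $\|z\|_q^q=\rho(h)$. Write $z=z'+z''$, where $z'$ contains the $t$ entries of largest magnitude. Then $\|z''\|_1\le t^{1-1/q}\|z\|_q$ [10, Proposition 2.3].

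Let $Y$ be the average of $t$ independent random vectors, each equal to $\|z''\|_1\operatorname{sgn}(z_i'')e_i$ with probability $|z_i''|/\|z''\|_1$. If $z''=0$, put $Y=0$. The vector $z'+Y$ is $2t$-sparse and has mean $z$. Jensen's inequality and a variance computation give

$$\|Uz\|_2^2\le\mathbb E\|U(z'+Y)\|_2^2\le2\,\mathbb E\|GU(z'+Y)\|_2^2\le2\|GUz\|_2^2+\frac3t\|z''\|_1^2.$$

The last term is at most $3t^{1-2/q}\|z\|_q^2\le s^{1-2/q}\|z\|_q^2$. Raising to the power $q/2$ proves (2.2). □

Let $\mathbb G$ be a finite abelian group, with translations $\tau_g$. We call the model *translation invariant with $L$ filters* if

$$\mathbb R^p=\mathbb R^{\mathbb G},\qquad\mathbb R^d=(\mathbb R^{\mathbb G})^{L'},\qquad\mathbb R^n=(\mathbb R^{\mathbb G})^L,$$

and $D$ and $\Psi$ commute with translations. Periodic anisotropic total variation of images has $L=2$. Undecimated wavelet synthesis and analysis have $L=O(\log|\mathbb G|)$.

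We use the following special case of [4, Theorem 1.1]. Let $X_1,\dots,X_r$ be independent copies of $X\in\mathbb C^n$, where $\|X\|_\infty^2\le L$, and suppose that

$$r\ge CLs\big(\log(2n)\log^2(2Ls)+\log(2/\xi)\big). \tag{2.6}$$

Then, with probability at least $1-\xi$, every $z$ with $\|z\|_1\le\sqrt s$ and $\mathbb E|\langle z,X\rangle|^2=1$ satisfies $r^{-1}\sum_j|\langle z,X_j\rangle|^2\ge1/4$.

**Lemma 2.6.** *Let $q=1$, let the model be translation invariant with $L$ filters, and let $M\in\mathcal M$ commute with translations. Under (2.6), $r$ weighted Fourier samples, drawn from an explicit distribution, form an $s$-sketch of $M$ with probability at least $1-\xi$.*

*Proof.* Expand $h=\sum_\chi\hat h(\chi)\chi$ in the orthonormal basis of normalized characters, and put $b_\chi=M^{1/2}\Psi\chi$. The nonzero $b_\chi$ are joint eigenvectors of the translations for distinct characters, so they are orthogonal. Discard the other characters; if none remain, there is nothing to prove. Define

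$$\omega_\chi=\frac{b_\chi}{\|b_\chi\|_2},\qquad\kappa_\chi=\max_i|\langle M^{1/2}\varphi_i,\omega_\chi\rangle|^2.$$

We have $\kappa_\chi>0$ because $D$ has rank $d$. The atoms are the translates of $L$ vectors, and translating an atom does not change the modulus above. Bessel's inequality therefore gives $\kappa:=\sum_\chi\kappa_\chi\le L$.

Draw $\chi$ with probability $\pi_\chi=\kappa_\chi/\kappa$, and define $X$ by

$$\langle z,X\rangle=\pi_\chi^{-1/2}\langle M^{1/2}Dz,\omega_\chi\rangle.$$

Then $\|X\|_\infty^2\le L$. If $Dz=\Psi h$, then

$$\langle z,X\rangle=\pi_\chi^{-1/2}\|b_\chi\|_2\,\hat h(\chi),\qquad\mathbb E|\langle z,X\rangle|^2=\|\Psi h\|_M^2.$$

Let $B$ consist of $r$ independent samples of this kind, divided by $\sqrt r$. Apply the quoted theorem to an optimal representation of $h$, after rescaling. It shows that every $h$ satisfies $\|\Psi h\|_M\le s^{-1/2}\rho(h)$ or $\|\Psi h\|_M\le2\|Bh\|_2$. □

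## 3 Main Results

We begin with the number of measurements for synthesis. Let $\Psi=I$, and let $\mathcal X\subset\mathbb R^d$ contain a nonzero signal. Define $\Gamma_c(\mathcal X)$ as the least $\Gamma\ge0$ for which some $M\in\mathcal M$ satisfies

$$c\rho(h)\le\rho(x+h)-\rho(x)+\Gamma^\theta\|h\|_M^q\qquad(x\in\mathcal X,\ h\in\mathbb R^d). \tag{3.1}$$

Such a $\Gamma$ exists by Lemma 2.4 with $A=I$, and the least one is attained by compactness. Since $\|h\|_M^q\le\rho(h)$, the choice $h=-x$ shows that $\Gamma_c\ge1$. The number $\Gamma_c^{2\theta/q}$ is the value of the convex program

$$\min_{Q\succeq0}\ \max_i\varphi_i^TQ\varphi_i\quad\text{subject to}\quad h^TQh\ge\big[c\rho(h)-\rho(x+h)+\rho(x)\big]_+^{2/q}\quad(x\in\mathcal X,\ h\in\mathbb R^d).$$

**Theorem 3.1.** *For every frame $D$, every $0<q\le1$ and every $0<\epsilon<c\le1$, the number $\Gamma=\Gamma_c(\mathcal X)$ satisfies*

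$$m_c(\mathcal X)\ge\frac\Gamma4,\qquad m_{c-\epsilon}(\mathcal X)\le\frac{C\,\Gamma}{\epsilon^2}\log\Big(2+\frac n\Gamma\Big).$$

*Moreover, let $M$ be optimal in (3.1), and let $B$ be the Gaussian matrix of Lemma 2.5 with $s=\Gamma/\epsilon^2$. With probability at least $1-\xi$, for all $x_0\in\mathbb R^d$ and $\|e\|_2\le\sigma$, every solution of (1.1) with $A=B$ obeys*

$$(c-\epsilon)\rho(\hat x-x_0)\le2\inf_{x\in\mathcal X}\rho(x_0-x)+2\Gamma^\theta(2\sigma)^q. \tag{3.2}$$

*Proof.* If $A$ has $m$ rows and is $c$-stable on $\mathcal X$, then (2.4) gives $\Gamma^\theta\le2m^\theta$. Hence $\Gamma\le4m$.

Conversely, insert (2.2) into (3.1). Since $(\Gamma/s)^\theta=\epsilon^{2\theta}\le\epsilon$, we obtain

$$(c-\epsilon)\rho(h)\le\rho(x+h)-\rho(x)+2\Gamma^\theta\|Bh\|_2^q\qquad(x\in\mathcal X).$$

Thus $B$ is $(c-\epsilon)$-stable, which gives the upper bound. Now take $h=\hat x-x_0$. Then $\|Bh\|_2\le2\sigma$, and

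$$\rho(x+h)-\rho(x)\le\rho(\hat x)-\rho(x_0)+2\rho(x_0-x)\le2\rho(x_0-x).$$

This proves (3.2). □

**Remark 3.2.** (a) The logarithm cannot be omitted. For $D=I$ and $q=1$, the choice $M=I$ gives $\Gamma_c(\Sigma_k)\le4k$, while order $k\log(ed/k)$ rows are necessary [10].

(b) Suppose that a group of orthogonal matrices acts irreducibly on $\mathbb R^d$, permutes the vectors $\pm\varphi_i$ and preserves $\mathcal X$. Averaging $M$ over the group preserves (3.1), by Jensen's inequality, and produces a multiple of $I$. For such frames the upper bound is attained by isotropic Gaussian matrices.

We now describe the learner, for general $\Psi$. It has two modes.

- In *Gaussian mode*, the group $\mathbb G$ is taken to be trivial, and sketches come from Lemma 2.5.
- In *Fourier mode*, $q=1$, the model is translation invariant with $L$ filters, and sketches come from Lemma 2.6.

With $g$ uniform in $\mathbb G$, put

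$$[u]=\mathbb E_g(\tau_gu)(\tau_gu)^T,\qquad\bar\delta_c(A,x)=\mathbb E_g\,\delta_c(A,\tau_gx).$$

In Gaussian mode these are simply $uu^T$ and $\delta_c(A,x)$.

We first choose coordinates. Khachiyan's algorithm [12] finds, in polynomial time, weights $\lambda_i\ge0$ of sum $2d$ such that $\Sigma=\sum_i\lambda_i\varphi_i\varphi_i^T$ satisfies $\varphi_i^T\Sigma^{-1}\varphi_i\le1$ for all $i$. This expression is convex in $\Sigma$, so we may average the weights over translations. Replacing $(D,\Psi)$ by $(\Sigma^{-1/2}D,\Sigma^{-1/2}\Psi)$ leaves $\rho$ unchanged and preserves translation invariance. Afterwards $\sum_i\lambda_i\varphi_i\varphi_i^T=I$, and

$$\|\varphi_i\|_2\le1\ \text{ for all }i,\qquad\operatorname{tr}M\le2d\ \text{ for all }M\in\mathcal M. \tag{3.3}$$

Fix an integer $m\ge1$, constants $c,\beta\in(0,1]$, a tolerance $\eta\ge0$, a number of rounds $N$ and $0<\xi<1$. Set

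$$s=\frac{320\,m}{\beta c^2}.$$

In round $t$, the learner holds a matrix $B_t$. It is then shown a signal $x_t$ and an estimate $\hat x_t$. These may be chosen in any way, depending on $B_t$ and on the past. With $h_t=\hat x_t-x_t$, the round is a *failure* if

$$\frac c2\rho(h_t)>\rho(\hat x_t)-\rho(x_t)+\eta+cs^\theta\|B_th_t\|_2^q. \tag{3.4}$$

Suppose that $\hat x_t$ is the output of the decoder at noise level $\sigma$. If the round is not a failure, then

$$\rho(\hat x_t-x_t)\le2\eta/c+2s^\theta(2\sigma)^q.$$

For synthesis with $\eta=\sigma=0$, failure means exactly that $\hat x_t\ne x_t$. Definition (3.4) also allows solvers that return only approximate or local minimizers.

**Algorithm.** Start with the $d\times d$ matrix $S=0$.

1. While some atom has $\varphi_i^Te^S\varphi_i>4$, replace $S$ by $S-[\varphi_i]$.
2. Put $M=(e^S+I)/5$. Draw an $s$-sketch of $M$, with error probability at most $\xi/N$, and use it until the next failure.
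3. At a failure, put $u=\Psi h_t$, replace $S$ by $S+[u]/(5\|u\|_M^2)$, and return to Step 1.

By Step 1 and (3.3), the matrix $M$ belongs to $\mathcal M$. It is positive definite and commutes with translations. Also $u\ne0$ in Step 3, since $\Psi h_t=0$ contradicts (3.4).

**Theorem 3.3.** *The algorithm uses*

$$O\big(s\log(2n)+\log(2N/\xi)\big)$$

*rows in Gaussian mode, and*

$$O\big(Ls\,[\log(2n)\log^2(Ls)+\log(2N/\xi)]\big)$$

*Fourier samples in Fourier mode. With probability at least $1-\xi$, simultaneously for all $A\in\mathbb R^{m\times p}$,*

$$\#\{\text{failures}\}\le(1+\beta)\,\#\{t\le N:\bar\delta_c(A,x_t)>\eta\}+\beta\,d\log(4d). \tag{3.5}$$

*The matrix $S$ is updated at most $3N+2d\log(4d)$ times. Apart from producing $\hat x_t$ and testing (3.4), the running time is polynomial, in the real number model with eigendecompositions and random sampling.*

*Proof.* The numbers of rows come from Lemmas 2.5 and 2.6. At most $N$ sketches are used. Conditionally on the past, each satisfies (2.2) with probability at least $1-\xi/N$. We work on the event that all of them do. This event does not involve $A$.

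Fix $A$, and put $M_*=\mathbb E_g\,\tau_g^TM_A\tau_g$. This matrix belongs to $\mathcal M$ and commutes with translations. Apply (2.4) to $(\tau_gx,\tau_gh)$, average over $g$, and use Jensen's inequality. We obtain

$$c\rho(h)\le\rho(x+h)-\rho(x)+\bar\delta_c(A,x)+2m^\theta\|\Psi h\|_{M_*}^q. \tag{3.6}$$

Call a failure *informative* if $\bar\delta_c(A,x_t)\le\eta$. At an informative failure, (3.6), (3.4) and (2.2) give, in this order,

$$\begin{aligned}
2m^\theta\|u\|_{M_*}^q&\ge c\rho(h_t)-\big(\rho(\hat x_t)-\rho(x_t)+\eta\big)\\
&>\frac c2\rho(h_t)+cs^\theta\|B_th_t\|_2^q\\
&\ge\frac c2s^\theta\|u\|_M^q.
\end{aligned}$$

Since $s\ge m$ and $\theta\ge1/2$, it follows that

$$\Big(\frac{\|u\|_{M_*}}{\|u\|_M}\Big)^q\ge\frac c4\sqrt{\frac sm}=\sqrt{\frac{20}\beta}>1.$$

As $q\le1$, we conclude that

$$\|u\|_{M_*}^2\ge\frac{20}\beta\|u\|_M^2. \tag{3.7}$$

Consider the potential

$$V(S)=\operatorname{tr}e^S-\operatorname{tr}(M_*S).$$

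Initially $V=d$. To bound it below, let $\zeta_j$ be the eigenvalues of $S$, and let $\mu_j$ be the diagonal entries of $M_*$ in a corresponding orthonormal eigenbasis. By (3.3), $\mu_j\ge0$ and $\sum_j\mu_j\le2d$. Therefore

$$V(S)=\sum_j(e^{\zeta_j}-\mu_j\zeta_j)\ge\sum_j(\mu_j-\mu_j\log\mu_j)\ge-2d\log(2d). \tag{3.8}$$

Next we bound the effect of an update. For $0\preceq Z\preceq I$ we have $e^Z\preceq I+2Z$ and $e^{-Z}\preceq I-Z/2$. The Golden–Thompson inequality [3] states that $\operatorname{tr}e^{S\pm Z}\le\operatorname{tr}(e^Se^{\pm Z})$. If $\|v\|_2\le1$, then $0\preceq[v]\preceq I$. Moreover, $\operatorname{tr}(P[v])=v^TPv$ whenever $P$ commutes with translations. Hence

$$\begin{aligned}
V(S-[v])-V(S)&\le-\tfrac12v^Te^Sv+\|v\|_{M_*}^2,\\
V(S+[v])-V(S)&\le2v^Te^Sv-\|v\|_{M_*}^2.
\end{aligned}$$

In Step 1 we have $v=\varphi_i$, so each update decreases $V$ by at least $1$.

In Step 3 we have $v=u/(\sqrt5\|u\|_M)$, which satisfies $\|v\|_2^2+v^Te^Sv=1$. Every failure therefore increases $V$ by at most $2$. At an informative failure, (3.7) gives $\|v\|_{M_*}^2\ge4/\beta$, so $V$ decreases by at least $4/\beta-2\ge2/\beta$.

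Let $F_1$ count the informative failures, $F_0$ the other failures, and $J$ the updates in Step 1. Summing the changes and using (3.8), we get

$$J+\frac2\beta F_1\le2F_0+d+2d\log(2d)\le2F_0+2d\log(4d).$$

Thus $F_0+F_1\le(1+\beta)F_0+\beta d\log(4d)$, which implies (3.5).

If we use only the bound $2$ for every failure, the same argument gives $J\le2N+2d\log(4d)$, whether or not the sketches satisfy (2.2). Each update requires one matrix exponential and polynomially many further operations. □

**Corollary 3.4.** *Consider synthesis, noiseless measurements and Gaussian mode.*

*(a) Let the $x_t$ be independent with law $\mathcal P$, and let $\hat x_t$ be a minimizer chosen by a fixed measurable rule. Output $B_t$ for a uniformly random $t\le N$. For this matrix and a fresh signal $x\sim\mathcal P$,*

$$\Pr\{\rho(\hat x-x)>2\eta/c\}\le(1+\beta)\inf_{A\in\mathbb R^{m\times d}}\mathcal P\{\delta_c(A,x)>\eta\}+\frac{\beta d\log(4d)}N+\xi.$$

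*(b) Let $q=1$, and let $\mathcal X$ be a finite set containing a nonzero signal. In polynomial time, with polynomially many linear programs, one can find a matrix for which (1.1) recovers every signal of $\mathcal X$ exactly. With probability at least $1-\xi$, its number of rows is*

$$O\big(c^{-2}m_c(\mathcal X)\log(2n)+\log(2/\xi)\big).$$

*Proof.* (a) The signal $x_t$ is independent of $B_t$, and an error larger than $2\eta/c$ is a failure. Take expectations in (3.5) and divide by $N$.

(b) Given $B$ and $x$, we can find a point other than $x$ in the polytope $\{x':Bx'=Bx,\ \rho(x')\le\rho(x)\}$, if one exists, by maximizing and minimizing each coordinate. For $\eta=0$, such a point gives a failure.

Run the algorithm with $\beta=1$, $\eta=0$ and $N=\lfloor d\log(4d)\rfloor+1$. In each round present a failure from $\mathcal X$, and stop if there is none. If all $N$ rounds fail, double $m$ and restart, beginning with $m=1$. By (3.5), the first run with $m\ge m_c(\mathcal X)$ stops with probability at least $1-\xi$. If $m$ ever reaches $d$, output the identity matrix. □

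The same ingredients compare Fourier samples with an arbitrary matrix at every signal simultaneously. Write $F_\Omega$ for the Fourier transform restricted to a set $\Omega$ of frequencies.

**Corollary 3.5.** *Let $q=1$ and let the model be translation invariant with $L$ filters. For every $A$ with $m$ rows and $0<\epsilon<c\le1$, there is a set $\Omega$ with*

$$|\Omega|\le CL\epsilon^{-2}m\log(2n)\log^2(2Lm/\epsilon)$$

*such that $\delta_{c-\epsilon}(F_\Omega,x)\le\bar\delta_c(A,x)$ for every $x$.*

*Proof.* Apply Lemma 2.6 to $M_*$ with $s=4m/\epsilon^2$. For $h\in\ker F_\Omega$, the last term in (3.6) is then at most $\epsilon\rho(h)$. □

The factor $L$ is needed, up to logarithms. Take $\mathbb G=\mathbb Z_2^j$ and use all $L=2^j$ Walsh characters as synthesis filters. Recovery of $D\Sigma_1$ then requires every frequency, although $O(\log L)$ general measurements suffice.

So far the competing matrix has been assumed stable. For frames of full spark, meaning that any $d$ atoms are independent, exact recovery supplies a stability constant.

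**Proposition 3.6.** *Let $\Psi=I$ and let $D$ have full spark. If $A$ has $m\le d/2$ rows and (1.1) with $\sigma=0$ recovers every signal of $D\Sigma_{2k}$, then $A$ is $(k/m)$-stable on $D\Sigma_k$.*

*Proof.* The matrix $A$ is injective on the span of any $2k$ atoms, so $2k\le m$. For a $2k$-sparse $z_0$, choose a minimizer $\hat z$ for $y=ADz_0$ with at most $m$ nonzero entries. Then $D(\hat z-z_0)=0$, and $\hat z-z_0$ has at most $d$ nonzero entries. Hence $\hat z=z_0$. Taking $z_0=v_R$, we get

$$\|v_R\|_q^q\le\|v_{R^c}\|_q^q\qquad(v\in\ker AD,\ |R|\le2k). \tag{3.9}$$

Now fix $v\in\ker AD$ and $|T|\le k$. Among the vectors of $\ker AD$ that agree with $v$ on $T$, choose $v'$ minimizing $\|v'_{T^c}\|_q^q$, with at most $m$ nonzero entries outside $T$. The $k$ largest of these carry at least a fraction $k/m$ of $\|v'_{T^c}\|_q^q$. Adjoin their indices to $T$ and apply (3.9). This yields

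$$\|v_T\|_q^q\le(1-2k/m)\|v'_{T^c}\|_q^q\le(1-2k/m)\|v_{T^c}\|_q^q.$$

Thus $\|v_{T^c}\|_q^q-\|v_T\|_q^q\ge(k/m)\|v\|_q^q$, which implies (2.1). □

Consequently, if a full spark frame admits exact recovery of order $2k$ from $k\operatorname{polylog}n\le d/2$ measurements, the learner needs only $k\operatorname{polylog}n+O(\log(2N/\xi))$ rows for $k$-sparse signals.

**Remark 3.7.** For general frames, the exact and stable problems can have very different sizes. Let $q=1$ and $0<\gamma<1$. In $\mathbb R^{d/2}\oplus\mathbb R^{d/2}$ take the atoms $(e_i,0)$, $(0,e_j)$ and $(e_i,\pm e_j)/(1+\gamma)$. Then

$$\rho(u,v)=\max(\|u\|_1,\|v\|_1)+\gamma\min(\|u\|_1,\|v\|_1).$$

This increases strictly with both norms, so sensing the two halves separately recovers $D\Sigma_k$ from $O(k\log d)$ rows. For $c>\gamma$, however, $c$-stability at $(e_1,0)$ forces $A$ to be injective on the second half. Hence $m_c(D\Sigma_k)\ge d/2$.

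The last theorem shows that the failure bound is nearly optimal, and that the covariance matters even for unit norm tight frames. Its first example uses the Hadamard obstruction to linear dimension reduction in $l_1$; compare [14].

**Theorem 3.8.** *Let $q=1$ and $\Psi=I$.*

*(a) Let $d$ be a power of two and $1\le r\le d/128$. There are a frame of $2d$ vectors and a random sequence of its atoms with the following properties. The set $\mathcal X$ of these atoms always has $m_{1/2}(\mathcal X)\le C\log d$. Every learner that chooses an $r$-row matrix before seeing each signal fails to recover at least $d/(512r)$ of them in expectation.*

*(b) For $d=4^j+1$ with $j\ge9$, there is a union $D$ of two orthonormal bases such that $m_{1/2}(D\Sigma_2)\le C\log d$. Nevertheless, some $x\in D\Sigma_2$ is recovered with probability at most $2^{16}m/(d-1)$ by any $m\times d$ random matrix with independent symmetric entries.*

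*Proof.* We use the following observation in both parts. Let $x=Dz_0$ with $z_0$ supported on $T$, let $z$ be an optimal representation of $x+h$, and put $v=z-z_0$. Then

$$\rho(x+h)-\|z_0\|_1\ge\|v\|_1-2\|v_T\|_1,\qquad\|v\|_1\ge\rho(h). \tag{3.10}$$

(a) Let $b$ be the power of two with $128r\le b<256r$, and let $H$ be a $b\times b$ Hadamard matrix with entries $\pm1$. Let $D$ be the direct sum of $d/b$ copies of $[I,8H/b]$. In round $t\le d/b$, present the atom $x_t=8H_{j_t}/b$ of block $t$, where the column indices $j_t$ are independent and uniform.

Let $w_t=H_{j_t}/8$, placed in block $t$. Its inner product with $x_t$ is one, and its inner products with all other atoms have modulus at most $1/8$. Hence $\rho(x_t)=1$ and $M=\sum_tw_tw_t^T\in\mathcal M$. In (3.10) we have $\|v_T\|_1\le\|h\|_M+\|v\|_1/8$, so

$$\rho(x_t+h)-\rho(x_t)\ge\tfrac34\rho(h)-2\|h\|_M.$$

Thus $\Gamma_{3/4}(\mathcal X)\le4$, and Theorem 3.1 bounds $m_{1/2}(\mathcal X)$.

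Now condition on the matrix $B$ chosen in round $t$. The diagonal entries of $M_B$ are at most one, so $\mathbb E\|x_t\|_{M_B}^2\le64/b$. By (2.3), recovery of $x_t$ requires $r\|x_t\|_{M_B}^2\ge1$. This has probability at most $64r/b\le1/2$. Summing over the $d/b$ rounds proves (a).

(b) Put $\ell=4^j$ and $\mathbb R^d=\mathbb Re_0\oplus\mathbb R^\ell$. Let $H$ now be the orthogonal Walsh–Hadamard matrix of order $\ell$, and let

$$f=2^{-j}(1,1,1,-1)^{\otimes j}.$$

Then $Hf=f$, and all entries of $f$ have modulus $\ell^{-1/2}$. Let $O$ be the rotation in the plane of $e_0$ and $f$ with $Oe_0=\cos\alpha\,e_0+\sin\alpha\,f$, where $\sin\alpha=256/\sqrt\ell$ and $0<\alpha<\pi/2$. Set $D=[I,\ O(1\oplus H)]$.

Let $P$ be the identity on $f^\perp$, with $Pf=(f-\cos\alpha\,e_0)/\sin\alpha$. Then $Pe_0=e_0$ and $POe_0=f$. Both $\|Pf-f\|_2$ and $\|POf-f\|_2$ are at most $4/\sin\alpha$. Therefore $Pe_i$ is within $1/64$ of $e_i$, and $POH_i$ is within $1/64$ of $H_i$.

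The unit vectors $e_0,f,e_i,H_i$ have mutual inner products of modulus at most $\ell^{-1/2}$. It follows that the Gram matrix of $PD$ differs from the identity by at most $1/16$ in each entry. Hence $M=P^TP/4\in\mathcal M$, and

$$|v_i|\le4\|Dv\|_M+\|v\|_1/16\qquad\text{for all }v\text{ and }i.$$

For $2$-sparse $z_0$, inequality (3.10) becomes

$$\rho(x+h)-\|z_0\|_1\ge\tfrac34\rho(h)-16\|h\|_M.$$

Thus $\rho(Dz_0)=\|z_0\|_1$ and $\Gamma_{3/4}(D\Sigma_2)\le256$. Theorem 3.1 gives the first assertion.

Take $x=Oe_0-\cos\alpha\,e_0=\sin\alpha\,f$, for which $\rho(x)\ge1$. A matrix with independent symmetric entries has the same law as $AE$, where $A$ is a copy of it and $E$ is an independent diagonal matrix of random signs. Condition on $A$, and let $M_A$ be given by Lemma 2.4 for the frame $I$. Since $\rho\le\|\cdot\|_1$, recovery of $x$ by $AE$ requires

$$1\le\min\{\|e\|_1:AEe=AEx\}\le\sqrt m\,\|Ex\|_{M_A}.$$

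Finally, $\mathbb E\|Ex\|_{M_A}^2\le\|x\|_2^2=2^{16}/\ell$. Markov's inequality completes the proof. □

In part (a), the algorithm of Theorem 3.3 uses $r=O(\log^2d)$ rows. Any learner of that size can be forced to fail on the order of $d/\log^2d$ times, compared with our upper bound $d\log(4d)$.

## 4 Conclusion

For every frame and every $0<q\le1$, the design of a stable sensing matrix reduces, at logarithmic cost and with some loss in the stability constant, to the choice of a covariance. Theorem 3.1 identifies the required number of rows. Theorem 3.3 shows that such a covariance can be learned, with an additive regret of $O(d\log d)$ decoding failures. For $q=1$ the method also covers analysis penalties and, in translation invariant models, Fourier masks.

Three restrictions remain. First, the comparison is with stable matrices. Proposition 3.6 relaxes this for full spark frames, while Remark 3.7 shows that exact recovery can otherwise be much cheaper. Second, the learner is efficient only relative to decoding and evaluating the penalty, which are nonconvex problems for $q<1$. Third, it guarantees recovery of the signals presented to it, or of typical signals from their distribution. To obtain a $(c/2)$-stable matrix on all of $D\Sigma_k$, it needs a procedure that finds a violation of (3.4) whenever one exists, and we do not claim that this can be done in polynomial time. The analysis and Fourier versions for $q<1$ are left open.
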